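# Quantile Segmentation with Few Informative Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Li (2024) segment $n$ independent, arbitrarily heterogeneous observations by a quantile. Their detectability condition requires every observation near a change point to put mass between its quantile and the midpoint of the jump. We ask how far this can be weakened. Suppose that, among the $m$ observations on each side of a change point, only $R$ unknown runs of $b$ consecutive observations are guaranteed to have such mass at least $\xi$. For fixed $b$, fixed small $\xi$ and $C\log n\le m\le n^{1-\varepsilon}$, we prove that the number of runs necessary and sufficient for detection has the exact order
$$m^{2^{-b}}(\log n)^{1-2^{-b}}.$$
Thus each additional observation per run takes a square root of the requirement, and no fixed run length makes it logarithmic. The estimator attaining this order does not know $m$, $b$, $\xi$ or $R$. For varying $b$ and $\xi$, with $b\xi$ bounded and $m\ge\max\{b^2,\xi^{-2}\}\log n$, we find the threshold up to a power of $\log\log m$. Finally, every method that remains valid when only the residual signs are independent, including that of Liu and Li, is confined to the exponent $1/2$.

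## 1 Introduction

The limits of change point detection are well understood under homogeneous Gaussian noise (Verzelen et al., 2023; Davis and Walther, 2026). Quantile segmentation methods such as MQS (Vanegas et al., 2022), RNSP (Fryzlewicz, 2024) and MUSCLE (Liu and Li, 2024) address a much larger model, in which each observation may have its own distribution. Liu and Li assess their guarantees against the Gaussian limits. That comparison is appropriate when all observations are about equally informative. We study what is possible when they are not.

### 1.1 Quantile segmentation model

**Model 1.** Fix $\beta\in(0,1)$. The observations $Z_1,\dots,Z_n$ are independent, with distribution functions $F_i$ satisfying $F_i(f_i)=\beta$. Here $f_i=\theta_j$ for $i\in[\tau_j,\tau_{j+1})$, where $1=\tau_0<\dots<\tau_{K+1}=n+1$ and $\theta_{j-1}\ne\theta_j$.

For $i$ in a segment adjacent to $\tau_j$, the *quantile jump* of observation $i$ at $\tau_j$ is
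$$\xi_i=\left|F_i\!\left(\tfrac{\theta_{j-1}+\theta_j}{2}\right)-\beta\right|.$$
In this notation, the detectability condition of Liu and Li (2024, equation (2)) is
$$\min\{\tau_j-\tau_{j-1},\,\tau_{j+1}-\tau_j\}\cdot\min_{i\in[\tau_{j-1},\tau_{j+1})}\xi_i^2\ \ge\ C\log n,\qquad j=1,\dots,K.\tag{1}$$

### 1.2 Informative runs

Condition (1) fails if the noise is occasionally very strong, even though quiet stretches may still reveal the change. To describe such data, we call $[\tau_j-m,\tau_j)$ and $[\tau_j,\tau_j+m)$ the *flanks* of length $m$ at $\tau_j$.

**Definition 1.** The class $\mathcal P(m,b,\xi,R)$ consists of the instances of Model 1 with two properties. All segments have length at least $2m$. Every flank of length $m$ contains at least $R$ disjoint runs of $b$ consecutive indices with $\xi_i\ge\xi$.

The positions of the runs are unknown. Nothing beyond Model 1 is assumed about the other observations.

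Consider fixed $b$ and $\xi$. If the positions were known, a sign test would need $R\asymp\log n$. A sign test on the whole flank needs $R\asymp\sqrt{m\log n}$. The minimax answer lies between these, for the following reason.

Call an observation a *hit* if it falls between its quantile and the midpoint of the jump. Suppose a sign test on an index set $S$ accepts both the true quantile and a value beyond the midpoint. Then $S$ contains only $O(\sqrt{|S|\log n})$ hits. Taking $S$ to be the flank bounds the number of hits. Taking $S$ to be the successors of hits then bounds the number of double hits, and so on. Each step takes a square root. Our main result is that no method can do better than this recursion.

### 1.3 Contribution and related work

We introduce an estimator based on sign tests along selected subsequences, and prove that it works under a weaker condition than (1) (Theorem 1). The following lower bounds all assume $m\le n^{1-\varepsilon}$ and quantile jumps of size at most $\min\{\beta,1-\beta\}/2$.

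- Suppose the quantile jumps are constant on blocks of a fixed length and drawn independently from a distribution $G$. Then the new condition is sharp up to constants for every $G$ (Theorem 2).
- For fixed $b$ and $m\xi^2\ge C\log n$, the detection threshold over $\mathcal P(m,b,\xi,R)$ is
$$R\ \asymp\ \min_{1\le k\le b}\ \xi^{-k}\,m^{2^{-k}}(\log n)^{1-2^{-k}}.\tag{2}$$
This is Theorem 3, which also treats growing $b$.
- Liu and Li remark that independence of the observations can be replaced by independence of the indicators $\mathbf 1\{Z_i\le f_i\}$. No method that controls false detections under this weaker assumption improves on the term $k=1$ in (2) (Theorem 4).

The closest earlier work concerns estimating a common mean from observations with unknown, unequal variances (Chierichetti et al., 2014; Han et al., 2026). Definition 1 adapts the subset-of-signals model of Liang and Yuan (2020).

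For Gaussian noise, Compton and Valiant (2024) show that about $m^{1/4}$ precise observations out of $m$ suffice. They also show that two coordinates with a common variance nearly give the known-variance rate. They filter on one coordinate and test balance on the other, and they argue that the failure of a fine test makes a coarser test succeed. Both ideas are precursors of our upper bound. Their results use the shape of the noise. In Model 1 the answer is different: by (2), no fixed number of repetitions makes up for not knowing which observations are informative.

Optimality of the sign test is classical (Lehmann and Romano, 2005, Chapter 3), and Zhang et al. (2018) prove a minimax version for heterogeneous Gaussian pairs. Our case $b=1$ is in this tradition, and the proof of Theorem 4 uses the classical device of reweighting the signs while keeping the conditional distribution of the data. To our knowledge, the exponents $2^{-b}$ for $b\ge2$ and their lower bounds are new.

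Minimizing the number of segments under a multiscale constraint follows Frick et al. (2014). The validity of selecting subsequences from past observations goes back to Doob (1936). We use the standard second moment method for mixtures (Ingster and Suslina, 2003).

### 1.4 Outline and notation

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

Intervals of indices are sets of integers. We write $L=\log n$ and $\beta_0=\min\{\beta,1-\beta\}$, and assume $n\ge3$. The chi-square divergence is $\chi^2(P\|Q)=\int(dP/dQ-1)^2\,dQ$. Recall that $|P(A)-Q(A)|\le\sqrt{\chi^2(P\|Q)}$ for every event $A$.

## 2 Methodology

### 2.1 Sign tests on selected subsequences

Let $J$ be an interval of indices and let $1\le b\le n$. A *$b$-grid* $\mathcal B$ on $J$ is the partition of $J$ induced by the intervals $[o+lb,o+(l+1)b)$, $l\in\mathbb Z$, for an offset $o\in\{0,\dots,b-1\}$. Its members are called *blocks*.

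For an interval $D\subseteq\mathbb R$ and $0\le r<b$, put
$$S(\mathcal B,D,r)=\{i\in J:\ \text{exactly $r$ indices $l<i$ in the block of $i$ satisfy }Z_l\in D\}.$$
Given $\alpha\in(0,1)$, set
$$q=\sqrt2+\sqrt{\tfrac12\log(2n^8/\alpha)}.$$
An interval $I$ *accepts* $\theta\in\mathbb R$ if
$$\Bigl|\sum_{i\in S}\bigl(\mathbf 1\{Z_i\le\theta\}-\beta\bigr)\Bigr|\le q\sqrt{|S|}\tag{3}$$
for all sets $S=S(\mathcal B,D,r)$ arising from all $J\subseteq I$ and all $b$. The choice $b=1$ gives the ordinary sign tests on intervals.

### 2.2 The estimator

Partition $\{1,\dots,n\}$ into as few intervals as possible, each of which accepts some value. Let $\hat K+1$ be their number, and let $\hat\tau_1<\dots<\hat\tau_{\hat K}$ be their first indices, omitting the index $1$.

Singletons accept every value, and acceptance passes to subintervals. A greedy search from left to right therefore finds such a partition. Since $D$ and $\theta$ matter only through their positions among the data, this takes polynomial time.

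## 3 Statistical Properties

### 3.1 Detection and localization

Let $J$ be a flank, and let $Y_i$, $i\in J$, be independent Bernoulli variables with means $\xi_i$. Define
$$a_r(\mathcal B)=\sum_{B\in\mathcal B}\mathbb P\Bigl(\sum_{i\in B}Y_i\ge r\Bigr),\qquad
\mathcal I(J)=\max_{b,\,\mathcal B,\,0\le r<b}\ \frac{a_{r+1}(\mathcal B)^2}{b\,a_r(\mathcal B)},$$
where $\mathcal B$ ranges over the $b$-grids on $J$, and $0/0=0$.

**Theorem 1 (Detection and localization).** *Assume Model 1. Then $\mathbb P(\hat K>K)\le\alpha$.*

*Suppose further that, for each $j$ in a set $T\subseteq\{1,\dots,K\}$, the two flanks of some length $m_j$ at $\tau_j$ lie in the adjacent segments and satisfy*
$$\mathcal I(J)\ge32q^2.\tag{4}$$
*Then, with probability at least $1-2\alpha$, we have $\hat K\le K$ and $\min_l|\hat\tau_l-\tau_j|<m_j$ for all $j\in T$.*

**Remark 1.** If $\alpha\ge1/n$, then $q^2\le4+\log(2n^9)\le14L$, so $32q^2\le448L$. Taking $b=1$ gives
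$$\mathcal I(J)\ge\frac{(\sum_{i\in J}\xi_i)^2}{|J|}\ge|J|\min_{i\in J}\xi_i^2.$$
Thus (1), with a large constant, implies (4) for flanks of half the length of the shorter adjacent segment.

### 3.2 Lower bounds

Call an estimator $\tilde K$ *$\alpha$-valid* if $\mathbb P(\tilde K>0)\le\alpha$ in every instance of Model 1 with $K=0$. In the lower bounds, $\tilde K$ may depend on all parameters of the class.

Fix $\varepsilon\in(0,1)$ and $\rho\ge1$. The parameters $m,b,\xi$ may vary with $n$, subject to
$$b\text{ divides }m,\qquad 0<\xi\le\beta_0/2,\qquad b\xi\le\rho,\qquad m\le n^{1-\varepsilon}.\tag{A}$$
For fixed $b$, the third requirement holds with $\rho=b$. The positive constants $c_0,c_1,c_2$ and the terms $o(1)$ below depend only on $\beta,\rho,\varepsilon$, with $o(1)\to0$ as $n\to\infty$.

For a distribution $G\ne\delta_0$ on $[0,\xi]$ with moments $\mu_r=\int x^r\,dG(x)$, define
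$$\mathcal J_b(G)=\sum_{r=0}^{b-1}\binom{b-1}{r}\frac{\mu_{r+1}^2}{\mu_r}.$$
We say that a flank of length $m$ is *drawn from $G$* if its quantile jumps are constant on each of $m/b$ consecutive blocks of length $b$, and these constants are i.i.d. with distribution $G$.

**Theorem 2 (Sharpness for every $G$).** *Assume (A).*

*(i) If $m\mathcal J_b(G)\ge256\,b^34^bq^2$, then a flank drawn from $G$ satisfies (4) with probability at least $1-n^{-2}$.*

*(ii) If $m\mathcal J_b(G)\le c_0L$, there is a prior on instances of Model 1 with $K=2$ under which every $\alpha$-valid estimator has $\mathbb P(\tilde K>0)\le\alpha+o(1)$. Under this prior, the middle segment is raised and consists of two flanks drawn from $G$. The two outer flanks have the largest possible quantile jumps, $1-\beta$.*

For fixed $b$, the threshold is therefore $m\max_{r<b}\mu_{r+1}^2/\mu_r\asymp\log n$.

We now turn to the worst case over $\mathcal P(m,b,\xi,R)$. Assume in addition that
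$$m\ge L\max\{b^2,\xi^{-2}\}.\tag{B}$$
Up to constants, (B) says that a flank with all quantile jumps equal to $\xi$ would be long enough for (1). Put
$$h=\frac{m}{b^2L},\qquad R_k=\frac{bL\,h^{2^{-k}}}{\binom bk\xi^k},\qquad R_*=\min_{1\le k\le b}R_k,$$
and let $\kappa$ be the largest minimizer.

**Theorem 3 (Minimax number of runs).** *Assume (A) and (B).*

*(i) Let $R\ge900e^{2\rho}\kappa R_*$ and $\alpha\ge1/n$. In every instance of $\mathcal P(m,b,\xi,R)$, the estimator of Section 2 satisfies*
$$\mathbb P\bigl(\hat K=K\ \text{ and }\ |\hat\tau_j-\tau_j|<m\text{ for all }j\bigr)\ge1-2\alpha.$$

*(ii) Let $R\le c_1\kappa^{-6}R_*$. For every $\alpha$-valid estimator, some instance of $\mathcal P(m,b,\xi,R)$ with $K=2$ has $\mathbb P(\tilde K>0)\le\alpha+o(1)$.*

*(iii) We have $\kappa\le\min\{b,\max(e\rho,\log_2\log m)\}$. If $b\xi\le m^{-\delta}$ for some $\delta>0$, then $2^\kappa\le1/\delta$.*

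The two bounds agree up to a constant if $b$ is bounded, which gives (2), and also if $b\xi$ is polynomially small. Under (A) and (B) they never differ by more than a factor $O((\log\log m)^7)$.

Taking $\alpha=1/n$ in (i) gives consistency. Since the class contains all instances with $K=0$, part (ii) rules out uniformly consistent estimation of $K$ by any method.

**Remark 2 (Segment lengths).** Fix $b$, and suppose that the runs make up a fraction $p$ of each flank. Solving (2) for $m$ gives the critical length
$$m\asymp\log n\cdot\min_{1\le k\le b}(p\xi^k)^{-2^k/(2^k-1)}.$$
For fixed $\xi$ and $b=1,2,3,\dots$, the dependence on $p$ is $p^{-2},p^{-4/3},p^{-8/7},\dots$.

**Remark 3 (Long runs).** Let $m\ge3$, $\alpha\ge1/n$ and $k=\lceil\log_2\log m\rceil$. In place of (A) and (B), suppose that $b\ge2\lceil2k/\xi\rceil$. Then the conclusion of Theorem 3(i) holds whenever
$$Rb\,\xi^2\ge Ck^2\log n,$$
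for an absolute constant $C$. Up to the factor $k^2$, this is condition (1) with the segment length replaced by the number $Rb$ of informative observations.

**Remark 4 (Unique quantiles).** Theorem 3(ii) does not rely on non-uniqueness of quantiles. Mix each distribution in its proof, with weight $n^{-2}$, with a narrow Gaussian whose $\beta$-quantile is $f_i$. All $F_i$ become strictly increasing, informative runs remain informative, and probabilities change by at most $1/n$.

### 3.3 The cost of assuming only independent signs

Call $\tilde K$ *sign-valid* at level $\alpha$ if $\mathbb P(\tilde K>0)\le\alpha$ under every distribution on $\mathbb R^n$ for which, for some $\theta$, the indicators $\mathbf 1\{Z_i\le\theta\}$ are i.i.d. Bernoulli$(\beta)$.

MUSCLE and MQS, with their exact critical values, are sign-valid. Under such a distribution the constant $\theta$ passes their tests with probability at least $1-\alpha$, in which case they report no change.

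**Theorem 4 (Sign-valid methods).** *Assume (A) and (B), and note that $R_1=\sqrt{mL}/(b\xi)$.*

*(i) Let $R\le c_2R_1$. For every estimator that is sign-valid at level $\alpha$, some instance of $\mathcal P(m,b,\xi,R)$ with $K=2$ has $\mathbb P(\tilde K>0)\le\alpha+o(1)$.*

*(ii) The estimator of Section 2, restricted to $1$-grids, is sign-valid. It satisfies the conclusion of Theorem 3(i) if $R\ge22R_1$ and $\alpha\ge1/n$.*

The instances in (i) have independent observations. Hence, for fixed $b\ge2$ and fixed $\xi$, MUSCLE is suboptimal within Model 1 itself: it needs more runs than necessary by a factor of order at least $(m/\log n)^{1/2-2^{-b}}$. No change of penalty, interval system or error calibration removes this factor while keeping the method sign-valid.

## 4 Discussion

In Model 1, detectability depends on how the informative observations are arranged, as well as on their number. Short runs improve on (1) by polynomial factors. The improvement comes from using some observations to decide which other signs to examine, and Theorem 4 shows that independence of the signs alone does not permit it.

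Our lower bounds concern detection. We do not prove a separate lower bound for localizing a change that is already known to exist. The exact power of $\kappa$ in Theorem 3 remains open, as does the threshold when $b\xi$ diverges more slowly than $\log\log m$. The estimator is designed to establish rates, and its constants and running time have not been optimized.

## Appendix A: Proofs

Throughout, $M=m/b$.

### A.1 Technical results

**Lemma 5.** *Assume Model 1 and put $e_i=\mathbf 1\{Z_i\le f_i\}-\beta$. Let $E$ be the event that $|\sum_{i\in S}e_i|\le q\sqrt{|S|}$ for all sets $S=S(\mathcal B,D,r)$ on all intervals. Then $\mathbb P(E)\ge1-\alpha$.*

*Proof.* If $D$ contains no observation, then $S$ is empty or equals $J$, and the latter also arises from a $1$-grid. Otherwise $D$ contains the same observations as $[Z_s,Z_t]$ for some $s,t$. It therefore suffices to consider at most $n^7$ choices of $(J,b,o,r,s,t)$.

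Fix one such choice, and put $S'=S\setminus\{s,t\}$ and $q'=q-\sqrt2$. The event $\{i\in S'\}$ is determined by $Z_s,Z_t,Z_1,\dots,Z_{i-1}$. For $i\notin\{s,t\}$, the variable $e_i$ is independent of these. Apply Hoeffding's (1963) bound $\mathbb Ee^{ue_i}\le e^{u^2/8}$ successively for $i=n,\dots,1$. This gives
$$\mathbb E\exp\Bigl(u\sum_{i\in S'}e_i-\frac{u^2|S'|}{8}\Bigr)\le1,\qquad u\in\mathbb R.$$
For $1\le v\le n$, Markov's inequality with $u=\pm4q'/\sqrt v$ yields
$$\mathbb P\Bigl(|S'|=v,\ \Bigl|\sum_{i\in S'}e_i\Bigr|>q'\sqrt v\Bigr)\le2e^{-2q'^2}=\frac{\alpha}{n^8}.$$
The removed indices contribute at most $\min\{2,|S|\}\le\sqrt{2|S|}$. A union bound finishes the proof. ∎

**Lemma 6.** *Let $A$ and $A'$ each be a sum of independent $[0,1]$-valued variables, with means $a\ge a'>0$. If $a'^2\ge8ya$ for some $y>0$, then $\mathbb P(A'^2\le yA)\le2e^{-y}$.*

*Proof.* The assumptions give $a\ge a'\ge8y$. By the Chernoff bounds, $\mathbb P(A'\le a'/2)\le e^{-a'/8}$ and $\mathbb P(A\ge2a)\le e^{-a/3}$. Outside these two events, $A'^2>a'^2/4\ge2ya>yA$. ∎

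The lower bounds use two families of distributions. For $x\in[0,\xi]$, let $F_x^0$ and $F_x^1$ be mixtures of uniform distributions with the following weights.

| | low: $(-1,0)$ | middle: $(1/2,1)$ | high: $(1,2)$ |
|---|---|---|---|
| $F_x^0$ | $\beta$ | $x$ | $1-\beta-x$ |
| $F_x^1$ | $\beta-x$ | $x$ | $1-\beta$ |

Then $F_x^0(0)=F_x^1(1)=\beta$ and $\beta-F_x^1(1/2)=x$. For $s=0,1$, define the block distribution
$$Q^s=\int(F_x^s)^{\otimes b}\,dG(x).$$

**Lemma 7.** *Under (A), $\chi^2(Q^1\|Q^0)\le C_1b\,\mathcal J_b(G)$, where $C_1\ge1$ depends only on $\beta$ and $\rho$.*

*Proof.* The likelihood ratio depends only on the word $w\in\{\text{low},\text{middle},\text{high}\}^b$. Suppose $w$ has $u$ low, $r$ middle and $v$ high letters, and put $\omega=\beta^u(1-\beta)^v$. Then
$$Q^1(w)=\omega\int x^r\Bigl(1-\frac x\beta\Bigr)^u dG,\qquad
Q^0(w)=\omega\int x^r\Bigl(1-\frac x{1-\beta}\Bigr)^v dG.$$
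These are equal when $r=b$.

For $0\le y\le1/2$ we have $y\le-\log(1-y)\le y+y^2\le2y$. Since $bx\le\rho$, it follows that
$$Q^0(w)\ge e^{-2\rho/\beta_0}\,\omega\mu_r.$$
Put $\Delta=u/\beta-v/(1-\beta)$. The function $y\mapsto e^{-y}$ is $1$-Lipschitz on $[0,\infty)$, so
$$\Bigl|\Bigl(1-\frac x\beta\Bigr)^u-\Bigl(1-\frac x{1-\beta}\Bigr)^v\Bigr|
\le x|\Delta|+\frac{bx^2}{\beta_0^2}\le x\Bigl(|\Delta|+\frac\rho{\beta_0^2}\Bigr).$$
Consequently,
$$\frac{(Q^1(w)-Q^0(w))^2}{Q^0(w)}\le2e^{2\rho/\beta_0}\,\omega\Bigl(\Delta^2+\frac{\rho^2}{\beta_0^4}\Bigr)\frac{\mu_{r+1}^2}{\mu_r}.$$

Fix the positions of $r<b$ middle letters. The weights $\omega$ form a probability distribution on the remaining letters. Under it, $u$ is Binomial$(b-r,\beta)$ and $\mathbb E\Delta^2=(b-r)/(\beta(1-\beta))$. These words therefore contribute at most $C_1(b-r)\mu_{r+1}^2/\mu_r$. Sum over the positions and over $r$, using $\binom br(b-r)=b\binom{b-1}r$. ∎

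The next lemma is the main construction. It hides the informative blocks behind $\kappa$ layers of weaker ones. Layer $l$ makes the moment $\mu_l$ large enough that $l$ hits in a block reveal little, without making the preceding term of $\mathcal J_b$ large.

**Lemma 8.** *Assume (A) and (B). For every $0<t\le1/(\kappa+1)$, there is a distribution $G$ on $[0,\xi]$ with*
$$M\,G(\{\xi\})\ge tR_*\qquad\text{and}\qquad m\mathcal J_b(G)\le20e^\rho\kappa^6\,tL.$$
*Moreover, $h^{2^{-\kappa}}\ge\kappa/(b\xi)$.*

*Proof.* Define
$$u_l=\frac{h^{2^{-l}-1}}{\binom bl}\quad(0\le l\le b),\qquad
x_l=\frac{u_l}{u_{l-1}}=\frac{l\,h^{-2^{-l}}}{b-l+1}\quad(1\le l\le b).$$
Then $u_0=1$ and $R_l=Mu_l\xi^{-l}$, where $R_0=M$. By (B), $h\ge1$, so $x_l$ is increasing in $l$. Also by (B), $x_1=\sqrt{L/m}\le\xi$.

Since $R_l/R_{l-1}=x_l/\xi$, we obtain $x_1\le\dots\le x_\kappa\le\xi$ and $R_*\le R_0$. If $\kappa<b$, we also have $x_{\kappa+1}>\xi$. The inequality $x_\kappa\le\xi$ gives the last assertion of the lemma.

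*Construction.* Consider the measure
$$H=\sum_{j=1}^\kappa u_jx_j^{-j}\,\delta_{x_j}+u_\kappa\xi^{-\kappa}\,\delta_\xi.$$
Let $0\le l\le b$. The $j$th summand has $l$th moment $u_jx_j^{l-j}$. This is at most $u_l$, because the ratios $x_l$ increase, and it equals $u_l$ when $l=j$. The last summand has $l$th moment $R_*\xi^l/M\le u_l$.

In particular, $H$ has total mass at most $\kappa+1$. Let $G$ be $tH$, completed to a probability distribution by an atom at zero. Then $M\,G(\{\xi\})\ge tR_*$, and
$$\mu_l\ge tu_l\quad(0\le l\le\kappa),\qquad \mu_l\le t(\kappa+1)u_l\quad(1\le l\le b).\tag{5}$$

*Terms with $r<\kappa$.* For every $0\le r<b$, direct calculation gives
$$m\binom{b-1}r\frac{u_{r+1}^2}{u_r}=\frac{L(r+1)^2\,b}{b-r}\le L(r+1)^3,\tag{6}$$
where we used $b\le(r+1)(b-r)$. By (5) and (6), the terms of $m\mathcal J_b(G)$ with $r<\kappa$ sum to at most
$$t(\kappa+1)^2\kappa^4L\le4\kappa^6tL.$$

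*Terms with $\kappa\le r<b$.* Since $G$ is supported on $[0,\xi]$ and $\xi<x_{\kappa+1}$,
$$\frac{\mu_{r+1}^2}{\mu_r}\le\xi^{r-\kappa+2}\mu_\kappa\le t(\kappa+1)\,\xi^{r-\kappa}\,\frac{u_{\kappa+1}^2}{u_\kappa}.$$
Also, $\binom{b-1}r\le\binom{b-1}\kappa b^{r-\kappa}/(r-\kappa)!$. By (6) at $r=\kappa$, these terms sum to at most
$$t(\kappa+1)^4Le^{b\xi}\le16e^\rho\kappa^4tL.$$
Adding the two bounds proves the lemma. ∎

### A.2 Proof of Theorem 1

On the event $E$ of Lemma 5, each true segment accepts its true value. Hence $\hat K\le K$ on $E$.

Let $J$ be a flank at $\tau_j$ with $j\in T$. Let $\theta_J$ be the true value on $J$, and put $c=(\theta_{j-1}+\theta_j)/2$. Set
$$D=\bigl(\min\{c,\theta_J\},\max\{c,\theta_J\}\bigr],$$
so that $\mathbb P(Z_i\in D)=\xi_i$ for $i\in J$. Choose $b,\mathcal B,r$ attaining $\mathcal I(J)$.

Let $A_l$ be the number of blocks with at least $l$ observations in $D$. This is a sum of independent indicators with mean $a_l(\mathcal B)$. By (4) and Lemma 6 with $y=4q^2b$,
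$$A_{r+1}^2>4q^2bA_r\tag{7}$$
except with probability $2e^{-4q^2}$. There are at most $2n$ flanks, and $4ne^{-4q^2}\le\alpha$. Thus $E$ and all the inequalities (7) hold with probability at least $1-2\alpha$. We work on this event.

Suppose that no $\hat\tau_l$ satisfies $|\hat\tau_l-\tau_j|<m_j$. Then both flanks lie in one estimated segment, which accepts some value $\theta$. For one of the two flanks, say $J$, the midpoint $c$ lies weakly between $\theta$ and $\theta_J$. On this flank, the differences
$$\mathbf 1\{Z_i\le\theta\}-\mathbf 1\{Z_i\le\theta_J\}$$
are all nonnegative or all nonpositive, and their absolute values are at least $\mathbf 1\{Z_i\in D\}$.

Take $S=S(\mathcal B,D,r)$. Only blocks with at least $r$ observations in $D$ meet $S$, so $|S|\le bA_r$. An observation in $D$ is selected exactly when it is the $(r+1)$st such observation in its block. Both $\theta$ and $\theta_J$ satisfy (3), so
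$$A_{r+1}=\sum_{i\in S}\mathbf 1\{Z_i\in D\}\le2q\sqrt{|S|}\le2q\sqrt{bA_r}.$$
This contradicts (7). ∎

### A.3 Proof of Theorem 2

**(i)** Use the grid on whose blocks the quantile jumps are constant. Then $a_r(\mathcal B)$ is a sum of independent $[0,1]$-valued variables. Its mean $\bar a_r$ is nonincreasing in $r$ and lies between $M\mu_r$ and $\binom brM\mu_r$.

Choose $r$ so that the corresponding term of $\mathcal J_b(G)$ is at least $\mathcal J_b(G)/b$. Then
$$\frac{\bar a_{r+1}^2}{b\,\bar a_r}\ge\frac{m\mathcal J_b(G)}{b^34^b}\ge256q^2.$$
Lemma 6 with $y=32q^2b$ shows that (4) fails with probability at most $2e^{-32q^2}\le n^{-2}$.

**(ii)** Put $W=\lfloor(n-2m)/(4m)\rfloor$, which is at least $n^\varepsilon/5$ for large $n$. Choose $W$ *windows* of length $2m$, separated from each other and from both ends of the sample by at least $2m$ indices. Cut each window into $2M$ blocks of length $b$. Outside the windows, the observations have distribution
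$$\beta\,\mathrm{Unif}(-1,0)+(1-\beta)\,\mathrm{Unif}(0,1/2).$$

Draw a level $x\sim G$ independently for each block, and define two mixtures.

- Under $P_0$, the observations in each block have distribution $F_x^0$.
- Under $P_1$, the same holds except in one uniformly chosen window, where $F_x^1$ is used.

Given the levels and the chosen window, the observations are independent.

Thus $P_0$ is a mixture of instances with $f\equiv0$, and $P_0(\tilde K>0)\le\alpha$. Likewise, $P_1$ is a mixture of instances in which $f$ is the indicator of the chosen window. In these, the inner flanks are drawn from $G$ and the outer flanks have quantile jumps $1-\beta$.

The likelihood ratio $dP_1/dP_0$ is the average of $W$ window likelihood ratios. Under $P_0$ these are independent with mean one. By Lemma 7,
$$\chi^2(P_1\|P_0)=\frac{(1+\chi^2(Q^1\|Q^0))^{2M}-1}{W}\le\frac{\exp(2C_1m\mathcal J_b(G))}{W}.\tag{8}$$
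With $c_0=\varepsilon/(4C_1)$, this is at most $5n^{-\varepsilon/2}$. Hence $P_1(\tilde K>0)\le\alpha+o(1)$. ∎

### A.4 Proofs of Theorem 3 and Remark 3

**(i)** By Theorem 1 and Remark 1, it suffices to show that $\mathcal I(J)\ge\lambda:=448L$ for every flank. Indeed, the intervals $(\tau_j-m,\tau_j+m)$ are disjoint. If each contains an estimated change point and $\hat K\le K$, the assertion follows.

Suppose that $\mathcal I(J)<\lambda$. Every $b$-grid then satisfies $a_{r+1}/(\lambda b)\le(a_r/(\lambda b))^{1/2}$ for $r<b$. Iterating gives
$$a_k\le\lambda b\Bigl(\frac{a_0}{\lambda b}\Bigr)^{2^{-k}},\qquad k\le b.\tag{9}$$
Since $a_0\le M+1\le\lambda bh$, we obtain $a_\kappa\le448\,bL\,h^{2^{-\kappa}}$.

Now choose the offset uniformly at random. Different runs start in different blocks. The part of a run lying in its first block has a length that is uniform on $\{1,\dots,b\}$. Using $(1-\xi)^b\ge e^{-2\rho}$, we find a grid with
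$$a_\kappa\ \ge\ \frac Rb\sum_{u=1}^b\binom u\kappa\xi^\kappa e^{-2\rho}
=\frac Rb\binom{b+1}{\kappa+1}\xi^\kappa e^{-2\rho}
\ \ge\ \frac{R\,e^{-2\rho}}{\kappa+1}\binom b\kappa\xi^\kappa.$$
Comparing the two bounds gives $R\le448e^{2\rho}(\kappa+1)R_*<900e^{2\rho}\kappa R_*$, a contradiction.

**(ii)** Take $G$ from Lemma 8 with $t=c_0/(20e^\rho\kappa^6)$. Then $m\mathcal J_b(G)\le c_0L$, so the mixture $P_1$ of Section A.3 has $P_1(\tilde K>0)\le\alpha+o(1)$.

In each inner flank, the number of blocks of level $\xi$ is binomial with mean at least $tR_*$. Since $\binom b\kappa\xi^\kappa\le\rho^\kappa/\kappa!$ and $h\ge1$,
$$tR_*\ge\frac{c_0L}{20e^\rho}\ \inf_{k\ge1}\frac{k!}{\rho^kk^6}.$$
The infimum is positive, so $tR_*\to\infty$. With prior probability $1-o(1)$, both inner flanks therefore contain at least $tR_*/2$ informative runs. Each outer flank contains $M\ge R_*$ of them.

Put $c_1=c_0/(40e^\rho)$. For $R\le c_1\kappa^{-6}R_*=tR_*/2$, the prior gives mass $1-o(1)$ to $\mathcal P(m,b,\xi,R)$. Some instance in this class with $K=2$ must then have $\mathbb P(\tilde K>0)\le\alpha+o(1)$.

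**(iii)** By definition, $\kappa\le b$. Lemma 8 and $h\le m$ give $m^{2^{-\kappa}}\ge\kappa/(b\xi)$. If $\kappa\ge e\rho$, the right side is at least $e$, so $2^\kappa\le\log m$. If $b\xi\le m^{-\delta}$, it is at least $m^\delta$, so $2^\kappa\le1/\delta$. ∎

*Proof of Remark 3.* Use any grid with block length $b'=\lceil2k/\xi\rceil$. Each run contains at least $\lfloor b/b'\rfloor-1\ge b/(3b')$ full blocks. A binomial variable with mean at least $2k$ is at least $k$ with probability at least $1/2$. Hence $a_k\ge Rb/(6b')$.

If $\mathcal I(J)<\lambda$, then (9) with block length $b'$ gives $a_k\le\lambda b'm^{2^{-k}}\le e\lambda b'$. Thus $Rb\le6e\lambda b'^2$. Since $b'\le3k/\xi$, this contradicts $Rb\xi^2\ge Ck^2L$ for large $C$. ∎

### A.5 Proof of Theorem 4

**(i)** Let $c_2\le1/2$ and $p=2c_2\sqrt{L/m}/\xi$, which is at most one by (B). Consider the mixture $P_1$ of Section A.3 with $G=p\delta_\xi+(1-p)\delta_0$.

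We have $Mp=2c_2R_1$ and $R_1=L\sqrt h/\xi\ge L$. As in Section A.4, the prior gives mass $1-o(1)$ to $\mathcal P(m,b,\xi,c_2R_1)$. It therefore suffices to show that $P_1(\tilde K>0)\le\alpha+o(1)$.

Let $V=(\mathbf 1\{Z_i\le0\})_{i\le n}$. Every value of $V$ has positive probability under $P_1$. Define $\tilde P_0$ by first drawing $V$ with i.i.d. Bernoulli$(\beta)$ entries and then drawing $Z$ from $P_1(\,\cdot\mid V)$. Sign-validity gives $\tilde P_0(\tilde K>0)\le\alpha$.

The two distributions agree conditionally on $V$, so their divergence equals that of the two laws of $V$. Under $P_1$, given the levels and the chosen window, the entries of $V$ are independent. They are Bernoulli$(\beta-x)$ in a block of level $x$ in the chosen window, and Bernoulli$(\beta)$ elsewhere.

For independent $x,x'\sim G$, the divergence of the signs in one block of the chosen window is therefore
$$d=\mathbb E\Bigl(1+\frac{xx'}{\beta(1-\beta)}\Bigr)^b-1
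=p^2\Bigl[\Bigl(1+\frac{\xi^2}{\beta(1-\beta)}\Bigr)^b-1\Bigr]\le C_2\,p^2b\xi^2.$$
Here $C_2$ depends only on $\beta$ and $\rho$, because $b\xi^2\le\rho$. As in (8),
$$\chi^2(P_1\|\tilde P_0)=\frac{(1+d)^{2M}-1}{W}\le\frac{\exp(8C_2c_2^2L)}{W}.$$
This tends to zero if $8C_2c_2^2\le\varepsilon/2$, which proves (i).

**(ii)** With $1$-grids, every selected set is an interval. If the signs at $\theta$ are i.i.d. Bernoulli$(\beta)$, Hoeffding's inequality shows that the whole sample accepts $\theta$ except with probability $2n^2e^{-2q^2}\le\alpha$. The restricted estimator is thus sign-valid.

The proof of Theorem 1 applies to it with $\mathcal I(J)$ replaced by $(\sum_{i\in J}\xi_i)^2/|J|$. If $R\ge22R_1$, this quantity is at least $(Rb\xi)^2/m\ge484L\ge32q^2$ on every flank. The conclusion follows as in the proof of Theorem 3(i). ∎
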